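\documentclass[12pt,envcountsame,envcountsect]{llncs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sib}{\mathcal{S}}
\newcommand{\LP}{\mathcal{L}_\Phi}
\newcommand{\LQ}{\mathcal{L}_{\{Q\}}}
\newcommand{\Self}{\mathtt{Self}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\Full}{\mathsf{Full}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\CD}{C_{\mathcal D}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\atl}[1]{{\geq}\,#1\,}
\newcommand{\atm}[1]{{\leq}\,#1\,}

\title{Preservation versus Semi-Positive Definability\\ in Description Logics with Regular Roles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Semi-positive concepts are preserved by bisimulation-based comparisons. We settle the converse for the 32 description logics that extend $\mathcal{ALC}_{reg}$, a variant of PDL, with any choice of inverse roles, nominals, qualified number restrictions, the universal role and $\Self$. Every preserved concept has a semi-positive equivalent in exactly the eight logics that have neither number restrictions nor $\Self$. In each of the sixteen logics with number restrictions it is undecidable whether a preserved concept has a semi-positive equivalent, the signature being part of the input. For graded PDL, where number restrictions are the only added feature, one definable role constructor restores the converse. The proof also shows that graded PDL has Craig interpolation. In contrast, the existence of Lyndon interpolants in that logic is undecidable.
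\end{abstract}

\section{Introduction}

Lyndon's theorem says that a first-order formula which stays true when predicates grow can be written with only positive occurrences of those predicates~\cite{Lyndon}. It has counterparts for basic modal logic, where the relevant relations between models are the directed simulations of Kurtonina and de Rijke~\cite{KdR}, and for the modal $\mu$-calculus~\cite{DH}. Such a theorem shows that a negation-free syntax misses no monotone property of the logic.

Divroodi and Nguyen~\cite{DN13,DN17} developed directed simulations, first under the name of comparisons, for a family of description logics (DLs). The family consists of $\mathcal{ALC}_{reg}$, a notational variant of propositional dynamic logic (PDL), and its extensions $\LP$ by a set $\Phi$ of the features $I$ (inverse roles), $O$ (nominals), $Q$ (qualified number restrictions), $U$ (the universal role) and $\Self$. They defined semi-positive concepts, showed that comparisons preserve them, proved Hennessy-Milner theorems, and applied these to the minimization of interpretations.

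Do the semi-positive concepts express everything in $\LP$ that comparisons preserve? A Hennessy-Milner theorem does not answer this. It provides a separating concept for a single pair of elements. Passing to one concept for all pairs usually relies on compactness, which fails because of the Kleene star.

We answer the question for all 32 logics, over the class of all interpretations.
\begin{itemize}
\item Every preserved concept of $\LP$ has a semi-positive equivalent if and only if $\Phi\subseteq\{I,O,U\}$ (Theorem~\ref{thm:class}).
\item If $Q\in\Phi$, it is undecidable whether a preserved concept has a semi-positive equivalent (Theorem~\ref{thm:undec}). The reduction uses two role names and an unbounded number of concept names. In the decidable logic $\LQ$, that is, $\mathcal{ALCQ}_{reg}$ or graded PDL, it follows that the size of such equivalents has no computable bound, and that the existence of Lyndon interpolants is undecidable.
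\item For $\LQ$, what is missing is a role that moves to a successor while counting the \emph{other} successors. With it, the semi-positive syntax expresses exactly the preserved concepts (Theorem~\ref{thm:repair}). The same argument gives Craig interpolation for graded PDL and for deterministic PDL (Theorem~\ref{thm:craig}).
\end{itemize}

Failures of Lyndon's theorem are known over restricted classes of models: finite structures~\cite{AG}, finite words~\cite{Kup}, and certain classes of modal frames, including one whose logic has Craig interpolation~\cite{Dvorkin}. The closest work is that of Kuperberg~\cite{Kup}, who proved that definability of regular word languages in positive first-order logic is undecidable. We borrow his idea of superposing two consecutive, cyclically coloured configurations. His theorem does not apply here, since our interpretations are unrestricted and semi-positive concepts can run arbitrary finite automata along paths.

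Craig interpolation was proved for PDL by Borzechowski et al.~\cite{Bor} and for PDL with converse by Kloibhofer et al.~\cite{KTV}, in both cases with cyclic proof systems and without counting or nominals. Our positive results use types and eventualities in the manner of Pratt~\cite{Pratt}; see~\cite{BCI} for methods of proving interpolation in basic modal logic. In the positive half of the classification the main difficulty comes from nominals, which comparisons preserve in one direction only. To our knowledge the three results listed above are new.

\section{Notation and Semantics}

A signature consists of finite sets $\Sigma_C$, $\Sigma_R$, $\Sigma_I$ of concept, role and individual names. Let $\Phi\subseteq\{I,O,Q,U,\Self\}$. The \emph{basic roles} of $\LP$ are the role names $r$ and, if $I\in\Phi$, their inverses $r^-$. Its \emph{atoms} are the concept names, the nominals $\{a\}$ if $O\in\Phi$, and the concepts $\exists r.\Self$ if $\Self\in\Phi$. Roles and concepts are generated from these by
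\begin{align*}
&\varepsilon,\quad R\circ S,\quad R\sqcup S,\quad R^*,\quad C?,\\
&\top,\quad\bot,\quad\neg C,\quad C\sqcap D,\quad C\sqcup D,\quad\exists R.C,\quad\forall R.C.
\end{align*}
If $Q\in\Phi$, there are also the concepts $\atl nR.C$ and $\atm nR.C$ for basic $R$. If $U\in\Phi$, there are also $\exists U.C$ and $\forall U.C$. This is the converse normal form used in~\cite{DN13}.

Interpretations $\I=\langle\Delta^\I,\cdot^\I\rangle$ have the standard semantics. In particular, $C?$ is the identity on $C^\I$, the role $U$ relates any two elements, and $\exists r.\Self$ holds at the elements with an $r$-loop. We write $x\in C$ for $x\in C^\I$ when $\I$ is understood. We write $C\sqsubseteq D$ if $C^\I\subseteq D^\I$ for all $\I$, and call $C$ and $D$ \emph{equivalent} if both inclusions hold.

A \emph{path} is a sequence $x_0R_1x_1\ldots R_lx_l$ with $l\geq0$, where $R_i$ is a basic role and $x_i$ is an $R_i$-successor of $x_{i-1}$. Two paths are \emph{parallel} if they have the same sequence of roles. A role is a regular expression over basic roles and tests, and it relates the endpoints of the paths that \emph{match} it.

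\section{Semi-Positive Concepts and Comparisons}

The following notions come from~\cite{DN13}. The \emph{semi-positive} concepts, the \emph{$\exists$-roles} and the \emph{$\forall$-roles} of $\LP$ are defined by simultaneous induction, with $C$ and $D$ ranging over semi-positive concepts:
\begin{itemize}
\item both classes of roles contain $\varepsilon$ and the basic roles, and are closed under $\circ$, $\sqcup$ and~$^*$;
\item $C?$ is an $\exists$-role and $(\neg C)?$ is a $\forall$-role; in both cases we call $C$ a \emph{test concept};
\item the atoms, $\top$, $\bot$, $C\sqcap D$ and $C\sqcup D$ are semi-positive, as are $\exists R.C$ for an $\exists$-role $R$ and $\forall S.C$ for a $\forall$-role $S$;
\item $\atl nR.C$, $\atm nR.\neg C$, $\exists U.C$ and $\forall U.C$ are semi-positive whenever they belong to $\LP$.
\end{itemize}

An \emph{$\LP$-comparison} between $\I$ and $\I'$ is a relation $Z\subseteq\Delta^\I\times\Delta^{\I'}$ that contains $\langle a^\I,a^{\I'}\rangle$ for all $a\in\Sigma_I$, is total and surjective if $U\in\Phi$, and satisfies the following whenever $Z(x,x')$ holds and $R$ is a basic role:
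\begin{itemize}
\item each atom true at $x$ is true at $x'$;
\item (forth) each $R$-successor of $x$ is related to some $R$-successor of $x'$;
\item (back) for each $R$-successor $y'$ of $x'$, some $R$-successor of $x$ is related to $y'$;
\item if $Q\in\Phi$, then $Z$ contains a bijection between the $R$-successors of $x$ and those of $x'$.
\end{itemize}
A concept $C$ is \emph{preserved} (by $\LP$-comparisons) if $Z(x,x')$ and $x\in C^\I$ always imply $x'\in C^{\I'}$. When $O\notin\Phi$ we ignore individual names, since they can all be interpreted by one related pair.

\begin{theorem}[\cite{DN13}]\label{thm:DN}
Every semi-positive concept of $\LP$ is preserved by $\LP$-comparisons.
\end{theorem}

We use two elementary facts throughout. First, by Kleene's theorem, a finite automaton whose transitions are $\exists$-roles defines an $\exists$-role, and likewise for $\forall$-roles.

Second, let $\pi$ and $\pi'$ be parallel paths. Say that $D$ \emph{transfers} from $\pi$ to $\pi'$ if, at each position where it holds on $\pi$, it holds on $\pi'$. Suppose that the test concepts of $R$ transfer. If $R$ is an $\exists$-role and $\pi$ matches $R$, then so does $\pi'$. If $R$ is a $\forall$-role and $\pi'$ matches $R$, then so does $\pi$.

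\begin{lemma}\label{lem:track}
Consider a finite graph whose edges carry roles from a set $\mathcal R$ of basic roles and whose vertices $p$ carry semi-positive concepts $D_p$. A \emph{run} on a path $x_0R_1\ldots R_lx_l$ is a walk $p_0R_1\ldots R_lp_l$ with $x_i\in D_{p_i}$ for all $i$. For each $p$, some semi-positive concept holds at $x$ iff every path from $x$ over $\mathcal R$ has a run starting in $p$.
\end{lemma}

\begin{proof}
A path has no such run iff there are sets of vertices $Y_i\subseteq X_i$ such that $X_0=\{p\}$, $X_{i+1}$ is the set of $R_{i+1}$-successors of $Y_i$, $x_i\notin\bigsqcup_{p'\in X_i\setminus Y_i}D_{p'}$ for all $i$, and $Y_l=\emptyset$. Indeed, a run would have to stay in the sets $Y_i$. Conversely, one can take for $Y_i$ the ends of the runs on the first $i$ steps. An automaton guessing these sets defines a $\forall$-role $S$, and $\forall S.\bot$ is the required concept.\qed
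\end{proof}

\section{Undecidability in the Case with $Q$}

\begin{theorem}\label{thm:undec}
Suppose $Q\in\Phi$. It is undecidable whether a given concept of $\LP$, over a given signature, is equivalent to a semi-positive concept of $\LP$. This holds even for inputs that belong to $\LQ$, use two role names, and are preserved by $\LP$-comparisons.
\end{theorem}

\subsection{A Defect That Semi-Positive Concepts Miss}

Take the free group on four generators, written $0,1,2,3$, with identity $\epsilon$. Its elements are reduced words, and a word is \emph{positive} if it contains no inverse letter. Give each $g$ the $r$-successors $g0,g1$ and the $s$-successors $g2,g3$. Add an isolated element $\star$, which satisfies no concept name and interprets all individual names. Other role names are empty.

Let $\lambda$ and $\lambda_N$, for $N\geq1$, assign sets of concept names to the positive words. They determine interpretations $\I$ and $\I_N$ on this frame, where the non-positive words satisfy \emph{no} concept name in $\I$ and \emph{all} concept names in $\I_N$.

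\begin{lemma}\label{lem:defect}
Suppose that, for all $N\geq1$, $i\geq0$ and positive $w$,
\begin{equation}\label{eq:defect}
\lambda(w)\subseteq\lambda_N(w)\ \text{ unless } w=1^N,\qquad
\lambda(1^i0w)\subseteq\lambda_N(1^i1w).
\end{equation}
Then, for every $\Phi$, each semi-positive concept of $\LP$ that holds at $\epsilon$ in $\I$ holds at $\epsilon$ in $\I_N$ for all but finitely many $N$.
\end{lemma}

The proof is in the appendix. The point is that a path heading for the defect at $1^N$ can be answered in $\I$ by turning into a $0$-branch. Number restrictions can expose such a turn, but only at a bounded distance.

\begin{example}\label{ex:simple}
Let $C=\exists r^*.(\atl2r.A)\sqcup\forall(r\circ A?)^*.\exists r.A$. Where the first disjunct fails, the second says that there is an infinite sequence of $r$-steps into $A$. Hence $C$ is preserved. Put $\lambda(w)=\{A\}$ for $w\in1^*$ and $\lambda(w)=\emptyset$ otherwise, and let $\lambda_N$ differ only by $\lambda_N(1^N)=\emptyset$. Then $C$ holds at $\epsilon$ in $\I$ and in no $\I_N$. So $C$ has no semi-positive equivalent, even over finitely branching interpretations.
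\end{example}

\subsection{The Reduction}

A \emph{domino system} $\mathcal D=\langle T,H,V\rangle$ consists of a finite set $T$ and relations $H,V\subseteq T^2$. A \emph{tiling} is a map $t:\mathbb Z^2\to T$ with $\langle t(i,j),t(i+1,j)\rangle\in H$ and $\langle t(i,j),t(i,j+1)\rangle\in V$ for all $i,j$. The existence of a tiling is undecidable~\cite{Berger}. By K\"onig's lemma, if there is none, then some finite square cannot be tiled.

\emph{Colours} $c$ are integers modulo 4. We use the concept names $A$ and $B_{c,d}$ for $d\in T$. Let $\Bad=\exists(r\sqcup s)^*.D$, where $D$ is the disjunction of $\atl3r.\top$, $\atl2r.A$, and all concepts
\begin{align*}
&B_{c,d}\sqcap B_{c+2,d'},\\
&B_{c,d}\sqcap B_{c+1,d'}&&\text{with }\langle d,d'\rangle\notin H,\\
&B_{c,d}\sqcap\exists s.B_{c,d'}&&\text{with }\langle d,d'\rangle\notin V.
\end{align*}
Further, let
\[
\Full=\forall(r\sqcup s)^*.(\atl2r.\top\sqcap\exists r.A\sqcap\exists s.\top),\qquad
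K_c=\forall s^*.\textstyle\bigsqcup_{d\in T}B_{c,d}.
\]
An element is \emph{regular} if it satisfies $\Full\sqcap\neg\Bad$. The $r$- and $s$-successors of a regular $x$ are regular. It has exactly two $r$-successors, one outside $A$ and one in $A$. We denote them by $x0$ and $x1$ respectively, which defines $xw$ for $w\in\{0,1\}^*$.

By Lemma~\ref{lem:track}, there is a semi-positive concept $W_c$ that holds at $x$ iff every $r$-path $x_0,\ldots,x_l$ from $x$ has a colouring $e_0=c,e_1,\ldots,e_l$ such that
\begin{equation}\label{eq:W}
x_i\in K_{e_i},\quad\text{and, for } i\geq1,\quad e_i=e_{i-1}\ \text{ or }\ (e_i=e_{i-1}+1\text{ and }x_i\in A).
\end{equation}
(A vertex of the graph records the colour and whether it has just increased.) Note that $W_c\sqsubseteq K_c$, and that $x\in W_c$ implies $x0\in W_c$ for regular $x$. With $R=r\circ A?$, put
\[
F=\bigsqcap_{c=0}^{3}\forall\big((R^4)^*\circ R^c\big).W_c,\qquad
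\CD=\Bad\sqcup(\Full\sqcap F).
\]
A regular $x$ satisfies $F$ iff $x1^i\in W_i$ for all $i$. The concepts $\Bad$ and $\Full$ are semi-positive, but $F$ is not, because $A?$ is not a $\forall$-role.

\begin{lemma}\label{lem:pres}
If $Q\in\Phi$, then $\CD$ is preserved by $\LP$-comparisons.
\end{lemma}

\begin{proof}
Let $Z(x,x')$, $x\in\CD$ and $x'\notin\Bad$. By Theorem~\ref{thm:DN}, $x\notin\Bad$. So $x\in\Full\sqcap F$ and $x'\in\Full$, and both elements are regular. The forth condition gives $Z(x1^i,x'1^i)$ for all $i$. Since $W_i$ is preserved, $x'\in F$.\qed
\end{proof}

\begin{lemma}\label{lem:tiling}
If $\mathcal D$ has a tiling, then $\CD$ has no semi-positive equivalent in any $\LP$.
\end{lemma}

\begin{proof}
Let $t$ be a tiling. For a positive word $w$, let $h$ be its number of letters $1$, and $v$ its number of letters $2$ or $3$. Let $\lambda(w)$ consist of $B_{h,t(h,v)}$ and, if $w$ ends in $1$, of $A$. Obtain $\lambda_N(w)$ by adding $B_{h-1,t(h-1,v)}$ and, for $w=1^N$ only, removing $B_{h,t(h,v)}$. Then~\eqref{eq:defect} holds.

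Only positive words are reachable from $\epsilon$ by $r$ and $s$. As $t$ is a tiling, $\epsilon$ is regular in $\I$ and in each $\I_N$. In $\I$, colouring each word by its number of letters $1$ satisfies~\eqref{eq:W}, so $\epsilon\in\CD$. In $\I_N$ we have $1^N\notin K_N$, so $\epsilon\notin\CD$. Now apply Lemma~\ref{lem:defect}.\qed
\end{proof}

When there is no tiling, we replace the test $A?$ by a negative test that distinguishes $x1$ from $x0$ at all but finitely many steps.

\begin{lemma}\label{lem:notiling}
If $\mathcal D$ has no tiling, then $\CD$ is equivalent to a semi-positive concept of $\LQ$.
\end{lemma}

\begin{proof}
It suffices to find a semi-positive $F'$ that agrees with $F$ on regular elements. All elements below are regular.

\smallskip\noindent\emph{Columns.}
Fix $m$ such that the $m\times m$ square cannot be tiled. A \emph{column} is a word $\gamma=d_1\ldots d_m$ over $T$ whose consecutive letters are related by $V$. Write $\gamma'\prec\gamma$ if $\langle d'_i,d_i\rangle\in H$ for all $i$. Let $\rk(\gamma)$ be the largest number of terms in a $\prec$-chain ending in $\gamma$. Then $\rk(\gamma)<m$, and $\gamma'\prec\gamma$ implies $\rk(\gamma')<\rk(\gamma)$.

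Say that $x$ \emph{shows} $\gamma$ in colour $c$ if some $s$-path $z_1=x,\ldots,z_m$ has $z_i\in B_{c,d_i}$ for all $i$. Say that $x$ \emph{faces} $\gamma$ in colour $c$ if some $s$-path $z_1=x,\ldots,z_m$ has $z_i\notin B_{c,d}$ whenever $\langle d,d_i\rangle\notin H$. Regularity gives the following.
\begin{enumerate}
\item[(a)] If $x\in K_c$, then $x$ shows some column in colour $c$.
\item[(b)] If $x$ shows $\gamma$ in colour $c+1$, then it faces $\gamma$ in colour $c$.
\item[(c)] If $x\in K_c$ faces $\gamma$ in colour $c$, then it shows some $\gamma'\prec\gamma$ in colour $c$.
\end{enumerate}

\noindent\emph{A potential.}
Let $|w|_b$ be the number of letters $b$ in $w\in\{0,1\}^*$. Let $\mu_c(x)$ be the least value of $|w|_0+2\,\rk(\gamma)$ such that $xw'\in K_{c+|w'|_1}$ for every prefix $w'$ of $w$ (including $w$), and $xw$ shows $\gamma$ in colour $c+|w|_1$. It is $\infty$ if there are no such $w,\gamma$. For $x\in K_c$, item (a) and the definition give
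\begin{equation}\label{eq:mu}
\mu_c(x)<2m,\qquad\mu_c(x)\leq\mu_{c+1}(x1),\qquad\mu_c(x)\leq\mu_c(x0)+1.
\end{equation}

The condition $\mu_c(x)\leq n$ is expressed by a semi-positive concept $P_{c,n}$. Put $P_{c,-1}=\bot$. For $n\geq0$, the condition holds iff there is $i$ such that $x1^j\in K_{c+j}$ for all $j\leq i$, and
\begin{itemize}
\item $x1^i$ shows in colour $c+i$ a column $\gamma$ with $2\,\rk(\gamma)\leq n$, or
\item $x1^i\in\forall r.(A\sqcup P_{c+i,n-1})$, which says that $x1^i0\in P_{c+i,n-1}$.
\end{itemize}
This is semi-positive, since $r\circ A?$ is an $\exists$-role and an automaton can keep track of the colour.

\smallskip\noindent\emph{A negative test.}
Let $N_{c,n}$ hold at $x$ iff there are a word $w=b_1\ldots b_l\in\{0,1\}^*$, a column $\gamma$ with $|w|_0+2\,\rk(\gamma)\leq n$, and an $r$-path $x_0=x,\ldots,x_l$ such that, with $c_i=c+b_1+\dots+b_i$,
\begin{itemize}
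\item $x_i\notin K_{c_i-1}$ for all $i$, and $x_i\notin A$ whenever $b_i=0$;
\item $x_l$ faces $\gamma$ in colour $c_l$.
\end{itemize}
An automaton can guess $w$, counting its zeros up to $n$, and all its tests are negations of semi-positive concepts. So $N_{c,n}$ has the form $\neg\forall S.\bot$ for a $\forall$-role $S$, and $N_{c,n}?$ is a $\forall$-role. We claim that
\begin{align}
\mu_{c+1}(x)\leq n\ &\Rightarrow\ x\in N_{c,n},\label{eq:N1}\\
x\in N_{c,n}\sqcap W_c\ &\Rightarrow\ \mu_c(x)\leq n-2.\label{eq:N2}
\end{align}
For~\eqref{eq:N1}, take $w,\gamma$ attaining $\mu_{c+1}(x)$ and let $x_i=xb_1\ldots b_i$. Then $x_i\in K_{c_i+1}$. This excludes $K_{c_i-1}$, because the two colours differ by 2. The last requirement follows from~(b).

For~\eqref{eq:N2}, take a colouring $e_0=c,\ldots,e_l$ as in~\eqref{eq:W} of the path witnessing $N_{c,n}$. We show by induction that $e_i=c_i$ and $x_i=xb_1\ldots b_i$. If $b_i=0$, then $x_i\notin A$, so $e_i=e_{i-1}=c_i$. If $b_i=1$, then $x_i\notin K_{c_i-1}=K_{e_{i-1}}$, so $e_i=e_{i-1}+1=c_i$ and $x_i\in A$. By~(c), $xw$ shows in colour $c_l$ a column of smaller rank than $\gamma$. This proves~\eqref{eq:N2}.

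\smallskip\noindent\emph{The concept $F'$.}
Let $G_{c,n}$ hold at $x$ iff every $r$-path $x_0=x,\ldots,x_l$ with $x_j\in N_{c+j-1,n}$ for $1\leq j\leq l$ ends in
\[
W_{c+l}\sqcap\exists r.(A\sqcap P_{c+l+1,n}).
\]
Call such paths \emph{admissible}. Let $F'$ hold at $x$ iff there are $i\geq0$ and $n<2m$ such that $x1^j\in W_j$ for all $j<i$, and $x1^i\in G_{i,n}$. Both $G_{c,n}$ and $F'$ are semi-positive.

Suppose that $x\in F'$, with witnesses $i,n$. If the path $x1^i,\ldots,x1^j$ is admissible, then $x1^j\in W_j$ and $\mu_{j+1}(x1^{j+1})\leq n$. By~\eqref{eq:N1}, its extension by $x1^{j+1}$ is admissible too. By induction $x1^j\in W_j$ for all $j\geq i$, so $x\in F$.

Suppose that $x\in F$. By~\eqref{eq:mu}, the sequence $\mu_j(x1^j)$ is nondecreasing and below $2m$. So it has a constant value $n$ from some index $i$ on. Let $j\geq i$ and $z=x1^j$. Then $z0\in W_j$. If $z0\in N_{j,n}$, then~\eqref{eq:mu} and~\eqref{eq:N2} give
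\[
n=\mu_j(z)\leq\mu_j(z0)+1\leq n-1,
\]
which is impossible. Hence every admissible path from $x1^i$ has the form $x1^i,\ldots,x1^j$. We have $x1^j\in W_j$ and $\mu_{j+1}(x1^{j+1})=n$. Thus $x1^i\in G_{i,n}$ and $x\in F'$.\qed
\end{proof}

The concept $\CD$ is computable from $\mathcal D$, so Lemmas~\ref{lem:pres}--\ref{lem:notiling} prove Theorem~\ref{thm:undec}.

\subsection{Consequences}

A \emph{Craig interpolant} for $C\sqsubseteq D$ is a concept $E$ with $C\sqsubseteq E\sqsubseteq D$ whose concept and role names occur in both $C$ and $D$. It is a \emph{Lyndon interpolant} if, moreover, each concept name occurring in $E$ with some polarity occurs with that polarity in both $C$ and $D$. Polarity is reversed under $\neg$, under $\leq$, and in the tests of the role of a universal restriction.

\begin{corollary}\label{cor:lyndon}
For $\LQ$, over arbitrary finite signatures:
\begin{enumerate}
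\item no computable function of $C$ bounds the size of a smallest semi-positive equivalent of $C$, when one exists;
\item it is undecidable whether a valid inclusion has a Lyndon interpolant.
\end{enumerate}
\end{corollary}

\begin{proof}
Equivalence in $\LQ$ is decidable~\cite{DGL}, so a computable bound would contradict Theorem~\ref{thm:undec}. For the second item, let $C'$ and $C''$ result from $\CD$ by replacing each concept name $B$ with a fresh $B'$ and $B''$, respectively. By Lemma~\ref{lem:pres},
\[
C'\sqcap\forall(r\sqcup s)^*.\bigsqcap_B(\neg B'\sqcup B)\ \sqsubseteq\ \CD\ \sqsubseteq\
C''\sqcup\exists(r\sqcup s)^*.\bigsqcup_B(B\sqcap\neg B'').
\]
The two outer concepts share only the unprimed concept names, which occur only positively. A Lyndon interpolant for them becomes semi-positive when negations are pushed inwards. Interpreting $B'$ and $B''$ as $B$ shows that it is equivalent to $\CD$. Conversely, a semi-positive equivalent of $\CD$ is a Lyndon interpolant.\qed
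\end{proof}

\section{Classifying the Logics}

\subsection{The Case with $\Self$ and without $Q$}

Consider the following role and concept:
\[
S=\big((\exists r.\Self)?\circ s\big)\sqcup\big((\neg\exists r.\Self)?\circ r\circ s\big),\qquad
C_\Self=\forall S^*.A.
\]

\begin{theorem}\label{thm:self}
Suppose $\Self\in\Phi$ and $Q\notin\Phi$. Then $C_\Self$ is preserved by $\LP$-comparisons but has no semi-positive equivalent in $\LP$.
\end{theorem}

The appendix contains the proof.

\subsection{The Case without $Q$ and $\Self$}

\begin{theorem}\label{thm:pos}
Suppose $\Phi\subseteq\{I,O,U\}$. A concept of $\LP$ is preserved by $\LP$-comparisons iff it is equivalent to a semi-positive concept of $\LP$. This property is decidable.
\end{theorem}

The proof is again in the appendix. A comparison may relate many elements to one named element, which cannot be duplicated. For this reason the proof works with sets of types. Combining Example~\ref{ex:simple} with Theorems~\ref{thm:self} and~\ref{thm:pos} gives the classification.

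\begin{theorem}\label{thm:class}
The following are equivalent for $\Phi\subseteq\{I,O,Q,U,\Self\}$:
\begin{enumerate}
\item over every finite signature, each concept of $\LP$ preserved by $\LP$-comparisons is equivalent to a semi-positive concept of $\LP$;
\item $Q\notin\Phi$ and $\Self\notin\Phi$.
\end{enumerate}
\end{theorem}

\section{Sibling Roles and Interpolation}

In this section $\Phi=\{Q\}$. Let $G$ be a Boolean combination of number restrictions on a role name $r$. The \emph{sibling role} $r[G]$ relates $x$ to each $r$-successor $y$ such that $G$ holds at $x$ when $y$ is not counted. For instance, $r[\atl1r.A]$ leads to the successors that have a sibling in $A$.

Sibling roles are definable in $\LQ$ without new names. Let $\alpha$ range over the conjunctions that contain, for each concept counted in $G$, either that concept or its negation. Let $G_\alpha$ be $G$ with the bound raised by one for each concept that $\alpha$ asserts. Then $r[G]$ is equivalent to $\bigsqcup_\alpha(G_\alpha?\circ r\circ\alpha?)$. This translation uses tests of both polarities.

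A \emph{literal} is a concept name or its negation. For a set $\Lambda$ of literals and $\rho\subseteq\Sigma_R$, define $\Sib(\Lambda,\rho)$ like the class of semi-positive concepts of $\LQ$, with atoms $\Lambda$, role names $\rho$, and one more clause:
\begin{itemize}
\item if $G$ is built by $\sqcap$ and $\sqcup$ from number restrictions on $r$ that belong to $\Sib(\Lambda,\rho)$, then $r[G]$ is an $\exists$-role and $r[\neg G]$ is a $\forall$-role.
\end{itemize}

\begin{lemma}\label{lem:sep}
Let $C,D$ be concepts of $\LQ$ such that no $E\in\Sib(\Lambda,\rho)$ satisfies $C\sqsubseteq E\sqsubseteq D$. Then there are interpretations $\J,\J'$ such that $\Delta_0=\Delta^\J\cap\Delta^{\J'}$ contains an element of $C^\J\setminus D^{\J'}$, and for every $y\in\Delta_0$:
\begin{enumerate}
\item for each $r\in\rho$, $y$ has the same $r$-successors in $\J$ and $\J'$;
\item each literal of $\Lambda$ true at $y$ in $\J$ is true at $y$ in $\J'$.
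\end{enumerate}
\end{lemma}

We prove the lemma in the appendix.

\begin{theorem}\label{thm:repair}
A concept of $\LQ$ is preserved by $\LQ$-comparisons iff it is equivalent to a concept of $\Sib(\Sigma_C,\Sigma_R)$.
\end{theorem}

\begin{proof}
If $C$ has no such equivalent, apply Lemma~\ref{lem:sep} with $D=C$. The identity on $\Delta_0$ is a comparison that does not preserve $C$.

For the converse, Theorem~\ref{thm:DN} is proved by a simultaneous induction showing that concepts are preserved, $\exists$-roles satisfy the forth condition, and $\forall$-roles satisfy the back condition. We add the new case. Let $Z(x,x')$, and let $h\subseteq Z$ be a bijection between the $r$-successors of $x$ and $x'$. It maps the siblings of $y$ onto those of $h(y)$. So if $r[G]$ relates $x$ to $y$, then it relates $x'$ to $h(y)$. This gives the forth condition for $r[G]$ and, by contraposition, the back condition for $r[\neg G]$.\qed
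\end{proof}

\begin{theorem}\label{thm:craig}
Every valid inclusion of $\LQ$ has a Craig interpolant in $\LQ$. The same holds for $\mathcal{ALC}_{reg}$ over \emph{deterministic} interpretations, in which all role names denote partial functions.
\end{theorem}

\begin{proof}
Let $\rho$ consist of the role names shared by $C$ and $D$, and $\Lambda$ of both literals of each shared concept name. If there is no Craig interpolant, Lemma~\ref{lem:sep} gives $\J$ and $\J'$. On $\Delta^\J\cup\Delta^{\J'}$, interpret the names occurring only in $C$ as in $\J$, those occurring only in $D$ as in $\J'$, and the shared names by union. Then $\Delta^\J$ is closed under the role names of $C$, and on it the names of $C$ are interpreted as in $\J$. The same holds for $\J'$ and $D$. So $C\sqcap\neg D$ is satisfiable.

For the second claim, let $\rho_C$ be the set of role names of $C$, and let
\[
\mathsf{Det}_C=\forall({\textstyle\bigsqcup}\rho_C)^*.\bigsqcap_{r\in\rho_C}\atm1r.\top.
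\]
If $C$ implies $D$ in deterministic interpretations, then $C\sqcap\mathsf{Det}_C\sqsubseteq D\sqcup\neg\mathsf{Det}_D$. Indeed, from a counterexample at $x$ we would get a deterministic one by keeping only the edges on $\rho_C$-paths and on $\rho_D$-paths from $x$. Take a Craig interpolant for this inclusion. Over deterministic interpretations its number restrictions can be replaced by $\top$, $\bot$, or existential or universal restrictions.\qed
\end{proof}

\section{Conclusions}

Semi-positive concepts capture preservation by comparisons in exactly eight of the 32 logics. With number restrictions, one cannot even decide which preserved concepts they express. For graded PDL, sibling roles close the gap, and Craig interpolants always exist although the existence of Lyndon interpolants is undecidable.

We have not given a corresponding extension of the syntax for the other 23 logics in which the converse of Theorem~\ref{thm:DN} fails. We also leave open whether semi-positive definability is decidable when $\Self\in\Phi$ and $Q\notin\Phi$.

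\appendix
\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:defect}}

We may assume that $\Phi$ contains all five features. Call an automorphism $f$ of the frame \emph{increasing} if, for all $z$ and $N$, the concept names true at $z$ in $\I$ are true at $f(z)$ in $\I_N$. This requirement is trivial when $z$ or $f(z)$ is a non-positive word. Automorphisms fix $\star$, so each increasing automorphism is a comparison between $\I$ and every $\I_N$. Step~1 shows that one exists. Hence the union $Z$ of all of them is such a comparison too.

\smallskip\noindent\emph{Step 1: $Z(1^i0,1^{i+1})$ for all $i$.}
The map $1^i0g\mapsto1^i1g$ is a left translation of the group, hence an automorphism. If $g$ is non-positive, then $1^i0g$ can be positive only when $g$ begins with $0^{-1}$, and $1^i1g$ only when $g$ begins with $1^{-1}$. So if both are positive, then $g$ is positive and~\eqref{eq:defect} applies.

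\smallskip\noindent\emph{Step 2: $Z(z,z)$ for all $z\notin1^*$.}
This is clear for $\star$. The group is a tree in which each node has exactly two neighbours for each of $r,r^-,s,s^-$. Let $z'$ be $z$ without its last letter, and let $z''$ be the other neighbour of $z$ for the same basic role. The two branches at $z$ that begin with $z'$ and $z''$ are isomorphic. So some automorphism exchanges them and fixes everything else.

The branch of $z''$ consists of the reduced words with prefix $z''$. They are all non-positive, since either $z$ is non-positive or $z''$ ends in an inverse letter. The branch of $z'$ contains $1^*$, so the first part of~\eqref{eq:defect} applies to all fixed positive words. Thus the automorphism is increasing.

\smallskip\noindent\emph{Step 3.}
We show by induction on a semi-positive $C$ that, for each $z$, if $z\in C^\I$ then $z\in C^{\I_N}$ for almost all $N$. By Step~2 and Theorem~\ref{thm:DN}, we may assume $z=1^i$.
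\begin{itemize}
\item For concept names use~\eqref{eq:defect}. The other atoms are false at $z$. The cases $\top,\bot,\sqcap,\sqcup$ are immediate.
\item For number restrictions, apply the induction hypothesis to the finitely many neighbours of $z$.
\item For $\exists R.D$, apply it to $D$ and the test concepts along one witnessing path. For $\exists U.D$, apply it to one witness.
\item The truth of $\forall U.D$ does not depend on the element, and $Z$ preserves it.
\item For $\forall S.D$, take $N$ so large that the hypothesis applies to $D$ and the test concepts of $S$ at each of $\epsilon,1,\ldots,1^i$. Let $\pi'$ be a path from $z$ that matches $S$ in $\I_N$. We build a parallel path $\pi$ in $\I$. Copy $\pi'$ while it stays in $\{\epsilon,\ldots,1^i\}$. If it first leaves this set for an element outside $1^*$, copy that step too. Otherwise it leaves by the $r$-step from $1^i$ to $1^{i+1}$, and $\pi$ goes to $1^i0$. In both cases we reach a pair in $Z$, and we continue by the back condition. Now $D$ and the test concepts transfer from $\pi$ to $\pi'$. So $\pi$ matches $S$ and ends in $D$, and hence $\pi'$ ends in $D$.\qed
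\end{itemize}

\subsection*{Proof of Theorem~\ref{thm:self}}

For preservation it suffices to check the back condition for $S$. Let $Z(x,x')$, and let $y'$ be an $S$-successor of $x'$. If $x$ has an $r$-loop, then so has $x'$, and we use the back condition for $s$. If $x$ has none, we use it for $r$ and then for $s$. This is possible because $y'$ is an $(r\circ s)$-successor of $x'$ whether or not $x'$ has a loop.

For undefinability, take the interpretation with elements $u_n,v_n,y_n$ for $n\geq0$, elements $b,b',t$, and an isolated element $\star$ interpreting all individual names. It has the following edges, where entries with a negative index are omitted.
\[
\begin{array}{c|c|c}
&\ r\text{-successors}\ &\ s\text{-successors}\ \\\hline
y_n\ &y_n&y_{n-1}\\
u_n\ &u_n,\ y_n&u_{n-1},\ v_{n-1}\\
v_n\ &u_n&y_{n-1}
\end{array}
\]
In addition, for both $r$ and $s$, every element other than $\star$ has an edge to $t$, and each of $b,b'$ has an edge to every element other than itself and $\star$. Let $A$ hold everywhere except at $y_0,b,b'$. Other concept and role names are empty. Then $y_n\notin C_\Self$. On the other hand $u_n\in C_\Self$, since the set consisting of $t$ and all $u_m,v_m$ is closed under $S$.

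Let $Z$ consist of the identity and all pairs $\langle x,x'\rangle$ of elements other than $\star$ with $x\in\{b,b'\}$ or $x'=t$. We check that $Z$ is an $\mathcal L_{\{I,O,U,\Self\}}$-comparison. It clearly preserves atoms.
\begin{itemize}
\item At $\langle b,x'\rangle$, answer a forward step from $b$ by $t$, the backward step to $b'$ by any predecessor of $x'$, and any step from $x'$ by $b'$. The case of $b'$ is symmetric.
\item At $\langle x,t\rangle$, answer a backward step from $t$ by $b$ or $b'$, and all other steps on either side by $t$.
\end{itemize}

Call $\langle u_n,y_n\rangle$ and $\langle v_n,y_n\rangle$ the \emph{$n$-pairs}. We show by induction that each semi-positive concept is preserved along the $n$-pairs for all large $n$. This proves the theorem. The cases of atoms, Boolean constructors and $U$ are immediate. For $\exists R.D$ and $\forall R.D$, suppose that $D$ and the test concepts of $R$ are preserved along $m$-pairs for all $m\geq n-1$. Starting at an $n$-pair, it suffices to answer each path on either side by a parallel path on the other side, visiting only such pairs and pairs of $Z$. Once in $Z$, we can stay there.

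Consider a step on the left at an $m$-pair. Answer a forward step by $t$, and copy a backward step to $b$ or $b'$. What remains is an $r^-$-step to $u_m$ or $v_m$, which we answer by the loop at $y_m$, and an $s^-$-step to $u_{m+1}$, which we answer by $y_{m+1}$.

Consider a step on the right at an $m$-pair. Answer a backward step by $b$, and copy a step to $t$. What remains is the $r$-loop and the $s$-step to $y_{m-1}$. From $u_m$ answer the loop by $y_m$, and from $v_m$ answer the $s$-step by $y_{m-1}$. All these answers lead into $Z$. From $v_m$ answer the loop by $u_m$. From $u_m$ answer the $s$-step by $v_{m-1}$ if the next step of the given path is again an $s$-step, and by $u_{m-1}$ otherwise. The next step, if there is one, then leads into $Z$. So the index never drops below $n-1$.\qed

\subsection*{Types}

For the remaining proofs $\Self\notin\Phi$. Write a given concept $C$ using only atoms, $\top$, $\neg$, $\sqcap$, $\exists$ and $\geq$. For each subconcept $\exists R.D$ with $R\neq U$, fix a finite automaton for $R\circ D?$ whose transitions are the basic roles and tests of that expression. The sets of states are disjoint.

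The \emph{$C$-type} $\tp(x)$ consists of the atoms and the subconcepts of $C$ that are true at $x$, together with the states from which some path starting at $x$ is accepted. A \emph{type} is the type of an element of some interpretation. There are finitely many types. Write $\sigma\to_R\sigma'$ if, in some interpretation, an element of type $\sigma$ has an $R$-successor of type $\sigma'$. A sequence $\sigma_0\to_{R_1}\dots\to_{R_l}\sigma_l$ is a \emph{witness} for a state $q$ if it is accepted from $q$, where a test $D?$ succeeds at $\sigma_i$ iff $D\in\sigma_i$.

\begin{lemma}\label{lem:truth}
Let $\ell$ assign $C$-types to a set of elements of an interpretation. Suppose that this set is closed under the basic roles of $C$, that it is the whole domain if $U$ occurs in $C$, and that for each $x$ in it:
\begin{enumerate}
\item[(a)] an atom of $C$ holds at $x$ iff it belongs to $\ell(x)$;
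\item[(b)] $\ell(x)\to_R\ell(y)$ for each basic role $R$ of $C$ and each $R$-successor $y$ of $x$;
\item[(c)] for each state $q\in\ell(x)$, the labels on some path from $x$ form a witness for $q$;
\item[(d)] a subconcept $\atl nR.D$ is in $\ell(x)$ iff at least $n$ of the $R$-successors of $x$ have $D$ in their label, and a subconcept $\exists U.D$ is in $\ell(x)$ iff some label contains $D$.
\end{enumerate}
Then a labelled $x$ satisfies a subconcept of $C$ iff $\ell(x)$ contains it.
\end{lemma}

\begin{proof}
We use induction on the subconcept. Only $\exists R.D$ with $R\neq U$ needs an argument. A type contains this concept iff it contains the initial state of its automaton. If $\ell(x)$ does, then (c) and the induction hypothesis give an accepted path from $x$. Conversely, take an accepting run on a path from $x$. Its final state belongs to every type. Going backwards, each state of the run belongs to the label of the current element. This follows from (b) for role transitions, and from the induction hypothesis for tests.\qed
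\end{proof}

\subsection*{Proof of Theorem~\ref{thm:pos}}

Given $C$, we define a semi-positive $E$ with $C\sqsubseteq E$. We then show that, if $E\not\sqsubseteq C$, there is a counterexample to the preservation of $C$ of computably bounded size. With Theorem~\ref{thm:DN}, this gives both claims.

Let $k$ be a computable upper bound on the number of pairs consisting of a set of $C$-types and a $C$-type. Put $N=(2k+2)(k\cdot\#\Sigma_I+1)$. Let $V$ be $U$ if $U\in\Phi$, and the star of the union of all basic roles otherwise.

\smallskip\noindent\emph{The concept $E$.}
Call $\langle\T,\sigma_0\rangle$ a \emph{case} if some element $x_0$ satisfying $C$ in some interpretation has type $\sigma_0$, and $\T$ is the set of types of its $V$-successors. Fix a case. For $X,X'\subseteq\T$, write $X\Rightarrow_RX'$ if
\begin{itemize}
\item each $\sigma\in X$ has some $\sigma'\in X'$ with $\sigma\to_R\sigma'$, and
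\item when $I\in\Phi$, each $\sigma'\in X'$ has some $\sigma\in X$ with $\sigma\to_R\sigma'$.
\end{itemize}
We define concepts $E^n_X$ by induction on $n$. An \emph{$n$-run} on a path $y_0R_1\ldots R_ly_l$ is a sequence $X_0\Rightarrow_{R_1}\dots\Rightarrow_{R_l}X_l$ with $y_i\in E^n_{X_i}$ for all $i$. Let $E^0_X$ be the conjunction of the atoms in $\bigcup X$. Let $E^{n+1}_X$ hold at $y$ iff
\begin{enumerate}
\item[(i)] every path from $y$ has an $n$-run starting with $X$, and
\item[(ii)] for each $\sigma\in X$ and each state $q\in\sigma$, some path from $y$ has an $n$-run starting with $X$ from whose sets one can pick a witness for $q$ that starts with $\sigma$ and uses the roles of the path.
\end{enumerate}
These concepts are semi-positive. For (i) use Lemma~\ref{lem:track}. For (ii) use an automaton that remembers the current set, type and state.

Paths of length zero give $E^{n+1}_X\sqsubseteq E^n_X$. By induction on $n$, the concept $E^n_\emptyset$ is valid and $E^n_X\sqcap E^n_{X'}\sqsubseteq E^n_{X\cup X'}$. Indeed, the hypothesis implies that the pointwise union of two $n$-runs on one path is an $n$-run. So a run starting with $X$, given by (i) or (ii), can be united with the run starting with $X'$ that (i) provides on the same path. Hence each $y$ has a largest set $X^n(y)$ with $y\in E^n_{X^n(y)}$, and these sets decrease as $n$ grows.

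Let $E$ be the disjunction, over all cases, of
\begin{equation}\label{eq:E}
E^N_{\{\sigma_0\}}\ \sqcap\ \bigsqcap_{\sigma\in\T}\exists V.E^N_{\{\sigma\}}\ \sqcap\ \forall V.\bigsqcup_{\sigma\in\T}E^N_{\{\sigma\}}.
\end{equation}
In the interpretation that defines a case, every $V$-successor $x$ of $x_0$ satisfies $E^n_{\{\tp(x)\}}$ for all $n$, as the singletons of the true types provide the runs. So $C\sqsubseteq E$.

\smallskip\noindent\emph{Stabilization.}
Suppose that $y_0$ satisfies~\eqref{eq:E} but not $C$ in an interpretation $\I'$. By the choice of $N$, there is an interval $[m,M]\subseteq[0,N]$ with $M=m+2k+2$ on which $n\mapsto X^n(a^{\I'})$ is constant for every $a\in\Sigma_I$. For $0\leq j\leq k+1$ put
\begin{align*}
G_j&=\{\langle X,y\rangle\mid y\in(E^{m+j}_X)^{\I'}\text{ and }X\supseteq X^{M-j}(y)\},\\
P_j&=\{\langle X,\tp(y)\rangle\mid\langle X,y\rangle\in G_j\}.
\end{align*}
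Both sequences decrease. So we can fix $j\leq k$ with $P_j=P_{j+1}$, and we call this set $P$. For every $y$ it contains $p(y)=\langle X^{m+k+1}(y),\tp(y)\rangle$.

\smallskip\noindent\emph{Claim.} Let $\langle X,y\rangle\in G_{j+1}$, and let $X_0=X,\ldots,X_l$ be an $(m+j)$-run on a path with elements $z_0=y,\ldots,z_l$. Then the path has an $(m+j)$-run $X'_0=X,\ldots,X'_l$ with $X'_i\supseteq X_i$ and $\langle X'_i,z_i\rangle\in G_j$ for all $i$.

\smallskip
For each $i$, the path has an $(M-j-1)$-run whose $i$-th set is $X^{M-j}(z_i)$. Its part after position $i$ comes from (i). Its part before position $i$ comes from (i) applied to the reversed prefix if $I\in\Phi$, and consists of empty sets otherwise. The first set of this run is contained in $X^{M-j-1}(y)$, and hence in $X$. Since $M-j-1\geq m+j$, the union of these runs and the given one proves the Claim.

\smallskip\noindent\emph{The counterexample.}
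Let $\J'$ have domain $P$, with an $r$-edge from $\langle X,\tau\rangle$ to $\langle X',\tau'\rangle$ iff $X\Rightarrow_rX'$ and $\tau\to_r\tau'$. Label $\langle X,\tau\rangle$ by $\tau$. Let $\J$ consist of the triples $\langle\sigma,X,\tau\rangle$ with $\langle X,\tau\rangle\in P$ and $\sigma\in X$. Its $r$-edges are defined in the same way, with the further condition $\sigma\to_r\sigma'$. Label a triple by $\sigma$. In both interpretations the concept names are read off the labels.

Let $Z$ relate $\langle\sigma,X,\tau\rangle$ to $\langle X,\tau\rangle$. By the definition of $E^0_X$, every atom of $\sigma$ belongs to $\tau$. The forth condition is clear, and the back condition follows from the definition of $\Rightarrow_R$. By~\eqref{eq:E}, every $\sigma\in\T$ belongs to the first component of some $p(y)$. So the labels in $\J$ are exactly the types in $\T$. The labels in $\J'$ are exactly the types realized in $\I'$. If $U\in\Phi$, this gives condition (d) of Lemma~\ref{lem:truth} for both interpretations. In that case the last conjunct of~\eqref{eq:E} also makes all first components in $P$ nonempty, so $Z$ is total and surjective.

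Suppose $O\in\Phi$. By the choice of $[m,M]$, the only member of $P$ whose type contains $\{a\}$ is $p(a^{\I'})$. Let it interpret $a$ in $\J'$. If some type in $\T$ contains $\{a\}$, then that type is unique. It labels exactly one triple, which lies over $p(a^{\I'})$. Let this triple interpret $a$ in $\J$. Other individual names can remain only if $U\notin\Phi$. Interpret them in a disjoint, unlabelled copy of $\J'$ added to $\J$, and let $Z$ relate each copied element to its original. In all cases $Z$ is an $\LP$-comparison.

Conditions (a) and (b) of Lemma~\ref{lem:truth} hold by construction. For (c), take $\langle X,\tau\rangle\in P=P_{j+1}$, and choose $y$ of type $\tau$ with $\langle X,y\rangle\in G_{j+1}$. For a state $q\in\tau$, take a path from $y$ accepted from $q$, and an $(m+j)$-run on it given by (i). The Claim turns it into the required path in $\J'$. For a state $q\in\sigma\in X$, take the path, run and witness given by (ii). The Claim turns them into the required path in $\J$.

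By Lemma~\ref{lem:truth}, the triple over $p(y_0)$ labelled $\sigma_0$ satisfies $C$ in $\J$, while $p(y_0)$ does not satisfy $C$ in $\J'$. So $C$ is not preserved. Both interpretations have at most $k^2+k$ elements.\qed

\subsection*{Proof of Lemma~\ref{lem:sep}}

We first express the existence of a labelling by semi-positive number restrictions.

\begin{lemma}\label{lem:hall}
Let $Y_1,\ldots,Y_p\subseteq Y$, let $n_1,\ldots,n_p$ be natural numbers, and let $J\subseteq\{1,\ldots,p\}$. Consider labellings of $Y$ by $1,\ldots,p$ in which label $i$ is used only on $Y_i$, at least $n_i$ times, and exactly $n_i$ times if $i\notin J$. Such a labelling exists iff
\[
\#\bigcup_{i\in L}Y_i\geq\sum_{i\in L}n_i\ \text{ for all }L,\qquad
\#\Big(Y\setminus\bigcup_{i\in L}Y_i\Big)\leq\sum_{i\notin L}n_i\ \text{ for all }L\supseteq J,
\]
where $L$ ranges over the subsets of $\{1,\ldots,p\}$.
\end{lemma}

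\begin{proof}
Necessity is clear. For sufficiency, create $n_i$ slots for each $i$ and join them to the elements of $Y_i$. By Hall's theorem, the first inequalities give a matching that covers all slots. By the second inequalities, the set $Y_0=Y\setminus\bigcup_{i\in J}Y_i$ is finite and satisfies Hall's condition: for $Y'\subseteq Y_0$, take $L=\{i\mid Y_i\cap Y'=\emptyset\}$. If two sets on opposite sides of a bipartite graph are each covered by a finite matching, then one matching covers both~\cite{MD}. So one matching covers all slots and $Y_0$. Label the matched elements by their slots, and the others by suitable members of $J$.\qed
\end{proof}

Write $\Sib$ for $\Sib(\Lambda,\rho)$. Let $\sigma$ range over $C$-types and $\tau$ over $D$-types, with disjoint sets of states for $C$ and $D$. A concept \emph{separates} $\langle\sigma,\tau\rangle$ if, in all interpretations, it holds at the elements of $C$-type $\sigma$ and fails at those of $D$-type $\tau$. Let $P$ be the set of pairs that no concept of $\Sib$ separates.

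Choose a separating concept in $\Sib$ for each other pair, and let $E_\sigma$ be the conjunction of those chosen for pairs with first component $\sigma$. Elements of type $\sigma$ satisfy $E_\sigma$. If an element of type $\tau$ satisfies $E_\sigma$, then $\langle\sigma,\tau\rangle\in P$. The concept $\bigsqcup_{\sigma\ni C}E_\sigma$ follows from $C$, so by assumption it does not imply $D$. Hence $P$ contains a pair $\langle\sigma_0,\tau_0\rangle$ with $C\in\sigma_0$ and $D\notin\tau_0$.

Pushing negations inwards shows that the negations of the concepts of $\Sib$ are, up to equivalence, the concepts of $\Sib(\bar\Lambda,\rho)$, where $\bar\Lambda$ consists of the complementary literals. So the two components of $P$ play symmetric parts. We give definitions and arguments for the first.

\smallskip\noindent\emph{Stars.}
Let $k\geq1$ exceed all numbers in $C$ and $D$. The \emph{$C$-profile} of an element consists of its $C$-type and, for each $r\in\Sigma_R$ and each $C$-type, the number of its $r$-successors of that type, cut off at $k$. We consider only profiles of actual elements. A \emph{star} for $\langle\sigma,\tau\rangle\in P$ consists of a $C$-profile $\nu$ with type $\sigma$, a $D$-profile $\nu'$ with type $\tau$, and a family of pairs from $P$ for each $r\in\rho$. In this family the first components must occur in the numbers that $\nu$ prescribes for $r$, up to the cut-off, and the second components in those that $\nu'$ prescribes.

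The \emph{obligations} of $\langle\sigma,\tau\rangle$ are the states in $\sigma\cup\tau$. For $q\in\sigma$, write $q\leadsto_{\sigma,r}q'$ if the automaton can go from $q$ to $q'$ by tests that succeed at $\sigma$, followed by one $r$-transition. A profile $\nu$ with type $\sigma$, and any star containing it, \emph{settles} $q$ if
\begin{itemize}
\item tests that succeed at $\sigma$ lead from $q$ to a final state, or
\item $q\leadsto_{\sigma,r}q'$ for some $r\notin\rho$ and some $q'$ in a type that $\nu$ lists for an $r$-successor.
\end{itemize}
A star can \emph{pass} $q$, as $q'$, to a member $\langle\sigma',\tau'\rangle$ of its $r$-family if $q\leadsto_{\sigma,r}q'$ and $q'\in\sigma'$. Since profiles come from actual elements, every star settles or can pass each obligation.

\smallskip\noindent\emph{Claim.} Every pair in $P$ has a star. Each of its obligations can be settled after finitely many passes through suitably chosen stars.

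\smallskip
Say that $y$ \emph{fits} a $C$-profile $\nu$ if, for each $r\in\rho$, its $r$-successors can be labelled by $C$-types in the numbers prescribed by $\nu$, with each label $\sigma'$ used only on elements of $E_{\sigma'}$. By Lemma~\ref{lem:hall}, this is expressed by a concept $\Fit_\nu\in\Sib$.

Suppose that $\nu$ prescribes a positive number for $r\in\rho$ and $\sigma'$. Apply Lemma~\ref{lem:hall} to the siblings of a successor, with that number lowered by one and with the same set $J$. This gives an $\exists$-role
\[
\Step_{\nu,r,\sigma'}=\Fit_\nu?\circ r[G]\circ E_{\sigma'}?
\]
that relates $y$ to $y'$ iff $y$ fits $\nu$ by labellings that give the $r$-successor $y'$ the label $\sigma'$.

Let $\langle\sigma,\tau\rangle\in P$, and let $\nu$ have type $\sigma$. If an element $y$ of type $\tau$ fits $\nu$, then pairing the labels with the $D$-types of the successors gives a star for $\langle\sigma,\tau\rangle$. The disjunction of the concepts $\Fit_\nu$ over all such $\nu$ holds at every element of type $\sigma$. It does not separate the pair, so it holds at some element of type $\tau$. Hence a star exists.

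Next consider the automaton whose states are the pairs $\langle\sigma,q\rangle$ with $q\in\sigma$, together with a final state. For each $\nu$ with type $\sigma$, it has a transition $\Step_{\nu,r,\sigma'}$ from $\langle\sigma,q\rangle$ to $\langle\sigma',q'\rangle$ whenever that role is defined and $q\leadsto_{\sigma,r}q'$. It also has a transition $\Fit_\nu?$ from $\langle\sigma,q\rangle$ to the final state whenever $\nu$ settles $q$. Started in $\langle\sigma,q\rangle$, it defines an $\exists$-role $R$.

Every element of type $\sigma$ satisfies $\exists R.\top$. To see this, follow a path accepted from $q$ until it ends or uses a role outside $\rho$, and take the true types and profiles. So, if $\langle\sigma,\tau\rangle\in P$, some element of type $\tau$ satisfies $\exists R.\top$. The labellings along a witnessing path give stars that pass $q$ on and finally settle it. This proves the Claim. We call the least number of passes needed the \emph{distance} of the obligation at the given pair.

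\smallskip\noindent\emph{The tree.}
We build a tree $\Delta_0$ whose nodes carry a pair from $P$ and a list of its obligations. The root carries $\langle\sigma_0,\tau_0\rangle$, with its obligations in any order. At each node choose a star that settles the first obligation of the list or passes it on with smaller distance. If the list is empty, choose any star. Create an $r$-child for each member of each $r$-family. Treat the first obligation as just described, and settle or pass each other obligation in some way. The list of a child begins with the obligations passed to it, ordered by their earliest origins in the parent's list. Its remaining obligations follow.

Every obligation is eventually settled. Suppose instead that one is passed on forever along a branch. Its position in the list never increases, so it is eventually constant. From then on, all obligations ahead of it are passed along the same branch. In particular, the first obligation of the list is passed along that branch forever and remains first. Its distance decreases at every step, which is impossible.

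Define $\J$ on the tree by reading the concept names off the first components. For each node, add a fresh copy of an interpretation containing an element $x$ with the $C$-profile of the chosen star. For $r\notin\rho$, give the node the $r$-successors of $x$ in that copy. Label the tree by first components and the copies by their true types. The profiles give conditions (b) and (d) of Lemma~\ref{lem:truth}, and the settling of obligations gives (c). So the root satisfies $C$ in $\J$.

Define $\J'$ in the same way from the second components, with other fresh copies. The root does not satisfy $D$ in $\J'$. The nodes of the tree have the same $\rho$-successors in both interpretations. Finally, a literal of $\Lambda$ that held at a node in $\J$ but not in $\J'$ would separate the pair of that node, which belongs to $P$.\qed

\end{document}
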